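# Gindikin's threshold for operator convex functions and the exponential families behind the (β, γ)-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshizawa and Tanabe used Lieb's convexity theorem to deform the Kullback-Leibler information on the $n$-variate Gaussian distributions into divergences $Div_{\beta,\gamma}$, where $0\le\beta\le\gamma$ and $\gamma>0$. We prove that $Div_{\beta,\gamma}$ is the Kullback-Leibler information of an exponential family if and only if $\beta+(n-1)\gamma\le1$, or else $\beta\in\{0,\gamma\}$ and $1/\gamma$ is an integer. This follows from an extension of Gindikin's theorem to operator convex functions $h$ on $(0,\infty)$. The function $\exp(Tr\,Bh(\Theta))(\det\Theta)^{-q}$ is the Laplace transform of a positive measure for Hermitian $\Theta>0$ if $B\ge0$ and $q\ge n-1$, and for real $\Theta>0$ if $B=xx^T+bI$, $b\ge0$ and $q\ge(n-1)/2$. Both bounds are necessary when $B$ has rank one, $h(0+)$ is finite and $h$ is not a polynomial of degree at most two. With a larger exponent, depending only on the number of variables, the same positivity holds for every $C^2$ function which is operator convex along lines in a domain given by a linear matrix inequality. This covers all positive multiples of Lieb's trace function and of the quantum relative entropy.

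*Mathematics Subject Classification.* 62B11, 62E10, 47A63, 44A10, 43A85.

*Key words and phrases.* (β, γ)-divergence, exponential family, operator convex function, Gindikin set, Clebsch-Gordan coefficients, Lieb's convexity theorem.

## §1. Introduction

In Amari's theory [1], a convex potential function determines a dually flat geometry and a divergence. When the potential is the cumulant function of a measure, the divergence is the Kullback-Leibler information of an exponential family, and the geometry describes statistical inference in that family. Banerjee-Merugu-Dhillon-Ghosh [2] made this correspondence precise for regular families. Being a cumulant function is a much stronger property than convexity, and it is hard to verify for a function of a matrix argument.

The basic case was settled by Gindikin [7]. On real positive definite $n\times n$ matrices, $-q\log\det\Theta$ is a cumulant function exactly when $2q$ is a nonnegative integer or $q\ge(n-1)/2$. Adding a term $Tr(B\Theta^{-1})$ leads to the existence problem for non-central Wishart distributions, which was solved through the work of Mayerhofer [14], Letac-Massam [12] and Graczyk-Małecki-Mayerhofer [9].

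Yoshizawa-Tanabe [18] expressed the Gaussian potential in the charts $(\theta,\Theta)=(\Sigma^{-(\beta+1)/2}\mu,(2\Sigma)^{-\gamma})$ and obtained

$$\Psi_{\beta,\gamma}=2^{-(\beta+1)}\theta^T\Theta^{-\beta/\gamma}\theta-\frac1{2\gamma}\log\det\Theta+\frac n2\log\pi,\qquad 0\le\beta\le\gamma,\quad\gamma>0. \tag{1}$$

It is convex by a theorem of Lieb [13]. Its divergence $Div_{\beta,\gamma}$ is the Gaussian Kullback-Leibler information at $(\beta,\gamma)=(1,1)$. We ask whether the other geometries of this class also belong to statistical models, and more generally whether convexity of Lieb's type comes from a positive measure.

Our main result (Theorem 3.3) says that, for *every* operator convex function $h$ on $(0,\infty)$,

$$Tr[Bh(\Theta)]-q\log\det\Theta \tag{2}$$

is a cumulant function as soon as $q$ reaches the continuous part of Gindikin's set. Here $B\ge0$ is arbitrary for Hermitian matrices, and $B=xx^T+bI$ with $b\ge0$ for real matrices. If $B$ has rank one, $h(0+)$ is finite and $h$ is not a polynomial of degree at most two, then no smaller $q$ works. In that case the discrete part of Gindikin's set disappears.

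For $n=1$ the existence statement is classical, since an operator convex function is the cumulant function of an infinitely divisible law. For $n\ge2$ the closest earlier results are those on $h(u)=1/u$ quoted above. They do not extend by superposition: a fractional power is a mixture of infinitely many resolvents $(\lambda I+\Theta)^{-1}$, and a non-central Wishart law for each resolvent would require its own determinant factor. We show that a single factor serves all the resolvents.

As a consequence, $Div_{\beta,\gamma}$ is the Kullback-Leibler information of an exponential family exactly on the region $\beta+(n-1)\gamma\le1$ and at finitely many further points (Theorem 4.3). For $n\ge2$ the Gaussian point $(1,1)$ is isolated in this set.

We also treat $C^2$ functions of $d$ variables which are *operator convex along lines* in a domain $\{L(\theta)>0\}$, with $L$ affine. He-Saunderson-Fawzi [10] used this property to construct self-concordant barriers, which requires a bound on third derivatives. We show that every such function becomes a cumulant function after adding $-c\log\det L$ with $c\ge10(d+3)^2$ (Theorem 5.2). The closest result here is due to Wei [17]. Answering a question of Scott-Sokal [15], Wei proved that large negative powers of hyperbolic polynomials are completely monotone, with a bound depending only on the dimension. That theorem concerns a logarithmic barrier alone, whereas ours allows an additional operator convex term of arbitrary size.

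Section 2 constructs the cones of polynomials on which the main proof rests. Section 3 determines the threshold for (2), and Section 4 applies it to (1). Section 5 deals with Lieb's function and the quantum relative entropy.

Our notation is as follows.

$\mathfrak S_n$, $\mathfrak H_n$: the real symmetric and the complex Hermitian $n\times n$ matrices

$\mathfrak V$: either of these spaces, with $a=1$ for $\mathfrak S_n$ and $a=2$ for $\mathfrak H_n$

$\mathfrak V^+$: the positive definite matrices in $\mathfrak V$

$q_n$: the number $a(n-1)/2$

$e_1,\dots,e_n$: the standard basis of $R^n$

$m+\varepsilon_i$: the partition $m$ with its $i$-th part increased by one

## §2. Laplace Transforms with a Matrix Argument

**Definition 2.1.** Let $\Omega$ be an open convex subset of a Euclidean space. We denote by $\mathcal L(\Omega)$, or $\mathcal L$, the set of finite functions on $\Omega$ of the form $\int e^{\langle\theta,y\rangle}M(dy)$ with $M$ a positive measure. We call $\Psi$ a *cumulant function* if $e^\Psi\in\mathcal L$.

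The measure is determined by its transform on any nonempty open set. For a matrix variable we write the kernel as $e^{-Tr(\Theta Y)}$.

**Lemma 2.1.** *The class $\mathcal L$ contains the exponentials of affine functions. It is closed under sums, products, affine substitutions and finite pointwise limits. It is also closed under finite integrals $\int_{R^k}F_x\,dx$ with $F_x(\theta)$ continuous in $x$.*

*Proof.* Only limits and integrals need an argument. Let the transforms of $M_j$ converge, and fix $\theta_0\in\Omega$. The measures $e^{\langle\theta_0,y\rangle}M_j$ have bounded masses and a uniformly bounded exponential moment, so a subsequence converges weakly. For $\theta\in\Omega$, the function $e^{\langle\theta-\theta_0,y\rangle}$ is uniformly integrable, because $\theta_0+(1+\epsilon)(\theta-\theta_0)\in\Omega$ for small $\epsilon>0$. Hence the limit belongs to $\mathcal L$. Integrals are iterated limits of Riemann sums. □

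For a smooth $\Psi$ with positive definite Hessian, put

$$D_\Psi(\theta_2,\theta_1)=\Psi(\theta_2)-\Psi(\theta_1)-\langle\nabla\Psi(\theta_1),\theta_2-\theta_1\rangle .$$

For the potential (1), this is the divergence $Div_{\beta,\gamma}$ of [18, (23)].

**Definition 2.2.** We say that $D_\Psi$ is the *Kullback-Leibler information of an exponential family* if there are a minimal exponential family $\{P_\tau\}$ and a bijection $\theta\mapsto\tau(\theta)$ of $\Omega$ onto an open set of natural parameters such that

$$D_\Psi(\theta_2,\theta_1)=KL(P_{\tau(\theta_1)}\|P_{\tau(\theta_2)}).$$

**Proposition 2.2.** *This holds if and only if $\Psi$ is a cumulant function.*

*Proof.* If $e^\Psi$ is the transform of $M$, take $P_\theta=e^{\langle\theta,y\rangle-\Psi(\theta)}M$. Conversely, let $\kappa$ be the cumulant function of $\{P_\tau\}$, so that $D_\Psi(\theta_2,\theta_1)=D_\kappa(\tau(\theta_2),\tau(\theta_1))$. Since $\nabla\Psi$ is an open map, the constants and the functions $D_\Psi(\cdot,\theta_1)-D_\Psi(\cdot,\theta_0)$ span exactly the affine functions of $\theta$. For the same reason they span the affine functions of $\tau$. Thus $\tau$ is affine in $\theta$, and so is $\Psi-\kappa\circ\tau$. Lemma 2.1 finishes the proof. □

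We need two classical facts. The first is Gindikin's theorem ([7], [5, Chapter VII]):

$$(\det\Theta)^{-q}\in\mathcal L(\mathfrak V^+)\iff q\in\{0,\tfrac a2,\dots,q_n\}\cup(q_n,\infty). \tag{3}$$

A transform of at most polynomial growth along all rays $\Theta+tvv^*$ comes from a measure on the positive semidefinite matrices, so no support condition is needed in (3).

The second concerns the decomposition of the real polynomials on $\mathfrak V$ under $Y\mapsto gYg^*$ [5, Chapter XI]. They form a direct sum of irreducible spaces $\mathcal P_m$, indexed by the partitions $m$ with at most $n$ parts. We write $\pi_m$ for the projections. For $q>q_n$, let $R_q$ be the measure with transform $(\det\Theta)^{-q}$. Then

$$\int e^{-Tr(\Theta Y)}p(Y)R_q(dY)=(q)_m\,p(\Theta^{-1})(\det\Theta)^{-q},\qquad p\in\mathcal P_m, \tag{4}$$

where $(q)_m=\prod_{i=1}^n\prod_{k=0}^{m_i-1}\big(q-\frac a2(i-1)+k\big)>0$.

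**Definition 2.3.** A convex cone $\mathcal C$ of polynomials on $\mathfrak V$ is *admissible for $B$* if

(a) $1\in\mathcal C$, and every element of $\mathcal C$ is nonnegative on $\mathfrak V^+$;

(b) $\pi_m\mathcal C\subset\mathcal C$ for every $m$;

(c) $\mathcal C$ is closed under multiplication by $Tr\,Y$ and by $Tr(BY)$.

In the Hermitian case such a cone is supplied by Schur's argument for the positivity of immanants.

**Lemma 2.3.** *On $\mathfrak H_n$ there is a cone which is admissible for every $B\ge0$.*

*Proof.* Take the finite sums of the polynomials $v^*Y^{\otimes k}v$, where $k\ge0$ and $v\in(C^n)^{\otimes k}$. Property (a) is clear. Multiplication by $x^*Yx$ replaces $v$ by $v\otimes x$, which gives (c). The space $\mathcal P_m$ consists of the real-valued linear combinations of matrix coefficients of the representation of $GL(n,C)$ with highest weight $m$. The operator $Y^{\otimes k}$ preserves the orthogonal isotypic decomposition $v=\sum v_m$. Therefore $\pi_m(v^*Y^{\otimes k}v)=v_m^*Y^{\otimes k}v_m$, which gives (b). □

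The real case needs more preparation. Let $(\rho_\alpha,V_\alpha)$ be the real irreducible polynomial representation of $GL(n,R)$ with highest weight $\alpha$, with an inner product such that $\rho_\alpha(g^T)=\rho_\alpha(g)^T$. Primes refer to $GL(n-1,R)$. We use the following results.

**(R1)** [8, Chapters 5 and 12]. The space $V_\alpha$ contains a nonzero $O(n)$-fixed vector exactly when all parts of $\alpha$ are even, and this vector is unique up to a scalar. If $u_m\in V_{2m}$ is a fixed unit vector, then

$$p_w(gg^T)=\langle w,\rho_{2m}(g)u_m\rangle$$

defines an isomorphism $w\mapsto p_w$ of $V_{2m}$ onto $\mathcal P_m$.

**(R2)** [16, Chapter 18, in particular §18.2.10]. The space $V_\alpha$ is the orthogonal sum of isometric copies $\iota_{\alpha,\alpha'}V'_{\alpha'}$, one for each $\alpha'$ interlacing $\alpha$. The space $V_\alpha\otimes R^n$ is the orthogonal sum of the $V_{\alpha+\varepsilon_i}$, with component maps $C_i$. In the Gelfand-Tsetlin bases, for $v\in V'_{\alpha'}$ and $y\in R^{n-1}$,

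$$\begin{aligned}
C_i(\iota_{\alpha,\alpha'}v\otimes e_n)&=b_0\,\iota_{\alpha+\varepsilon_i,\alpha'}v,\\
C_i(\iota_{\alpha,\alpha'}v\otimes y)&=\sum_{j=1}^{n-1}S(i,j)\,b_j\,\iota_{\alpha+\varepsilon_i,\alpha'+\varepsilon_j}C'_j(v\otimes y).
\end{aligned} \tag{5}$$

The numbers $b_j=b_j(\alpha,\alpha',i)$ are nonnegative, and $S(i,j)$ is $1$ for $i\le j$ and $-1$ for $i>j$. Terms whose indices are not interlacing partitions are zero.

Of the explicit Clebsch-Gordan coefficients, we use only that the sign $S(i,j)$ does not depend on $\alpha$ and $\alpha'$.

**Lemma 2.4.** *On $\mathfrak S_n$ there is an admissible cone for every $B=xx^T+bI$ with $b\ge0$.*

*Proof.* After a rotation, $x$ is a multiple of $e_n$. Identify matrices with elements of $R^n\otimes R^n$, and put $E=e_n\otimes e_n$ and $I'=I-E$. For (c) it suffices to treat multiplication by $Tr(EY)$ and $Tr(I'Y)$.

*Step 1: a product formula.* Define

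$$K_i=C_i(C_i\otimes1):V_{2m}\otimes R^n\otimes R^n\to V_{2(m+\varepsilon_i)}.$$

The vector $u_m\otimes I$ is $O(n)$-fixed. By (R1), its components of highest weight $2m+\varepsilon_i+\varepsilon_l$ with $i\ne l$ vanish, and $K_i(u_m\otimes I)=c_{m,i}u_{m+\varepsilon_i}$ for some real $c_{m,i}$. For $A\in\mathfrak S_n$, $w\in V_{2m}$ and $Y=gg^T$, we obtain

$$Tr(AY)\,p_w(Y)=\langle w\otimes A,\ g\cdot(u_m\otimes I)\rangle=\sum_ic_{m,i}\,p_{K_i(w\otimes A)}(Y). \tag{6}$$

*Step 2: the signs.* We show by induction on $n$ that the signs of the $u_m$ can be chosen so that $u_0=1$ and all $c_{m,i}\ge0$. For $n=0$ there is nothing to prove. Suppose that the $u'_{m'}$ have been so chosen. Let $\mathcal K_m\subset V_{2m}$ be the convex cone generated by the orthonormal vectors

$$w_{m,m'}=\iota_{2m,2m'}u'_{m'},\qquad m'\text{ interlacing }m.$$

We claim that

$$K_i(\mathcal K_m\otimes A)\subset\mathcal K_{m+\varepsilon_i}\qquad\text{for }A=E,\ I',\ I. \tag{7}$$

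For $E$, apply the first line of (5) twice. For $I'$, two applications of the second line express $K_i(w_{m,m'}\otimes I')$ as a combination, with nonnegative coefficients, of the vectors

$$S(i,j)S(i,l)\ \iota\,C'_l(C'_j\otimes1)(u'_{m'}\otimes I').$$

The terms with $j\ne l$ vanish by Step 1 for $n-1$. For $j=l$ the two signs cancel, and the vector is $c'_{m',j}w_{m+\varepsilon_i,m'+\varepsilon_j}$ with $c'_{m',j}\ge0$. Since $I=E+I'$, this proves (7).

Next we arrange that $u_m\in\mathcal K_m$, by induction on the size $|m|$, starting from $u_0=1$. Suppose this holds in size $k$, and let $|\hat m|=k+1$. Homogeneous polynomials of degree $k+1$ are spanned by the left sides of (6) with $|m|=k$. Hence $c_{m,i}\ne0$ for some pair with $m+\varepsilon_i=\hat m$. By (7), $c_{m,i}u_{\hat m}\in\mathcal K_{\hat m}$, so one choice of sign puts $u_{\hat m}$ in $\mathcal K_{\hat m}$. The cones contain no line, so (7) now forces every $c_{m,i}$ to be nonnegative. This completes both inductions.

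Let $\mathcal C$ consist of the finite sums of the $p_w$ with $w\in\mathcal K_m$ and $m$ arbitrary. It contains $1$ and satisfies (b). It satisfies (c) by (6) and (7).

*Step 3: nonnegativity.* Let $v$ be a highest weight vector of $V_m$, and let $v'\in\iota_{m,m'}V'_{m'}$ be a highest weight vector for $GL(n-1,R)$. The function $\varphi(g)=\langle v',\rho_m(g)v\rangle$ is not identically zero, by irreducibility. It is not identically zero on $O(n)$ either, since every $g$ is an orthogonal matrix times an upper triangular one.

The vector $v\otimes v$ generates a copy of $V_{2m}$ in $V_m\otimes V_m$. The orthogonal projection $z$ of $v'\otimes v'$ onto this copy lies in $\iota_{2m,2m'}V'_{2m'}$, and

$$\varphi(g)^2=\langle z,\rho_{2m}(g)(v\otimes v)\rangle .$$

Averaging and using (R1), we find a real constant $c$ such that

$$\int_{O(n-1)}\int_{O(n)}\varphi(k'gk)^2\,dk\,dk'=c\,p_{w_{m,m'}}(gg^T).$$

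At $g=I$ the left side is positive, while $p_{w_{m,m'}}(I)=\langle w_{m,m'},u_m\rangle\ge0$ because $u_m\in\mathcal K_m$. Thus $c>0$, and $p_{w_{m,m'}}\ge0$ on $\mathfrak S_n^+$. This proves (a). □

## §3. Gindikin's Threshold for Operator Convex Functions

The next lemma shows that one determinant factor suffices for any number of resolvents. With a single unshifted resolvent, its proof reduces to the zonal polynomial expansion used for non-central Wishart laws [12]. The new point is to insert the resolvents in increasing order of the shift, staying inside an admissible cone.

**Lemma 3.1.** *Suppose that $B$ has an admissible cone. Let $q>q_n$ and $t_j,\lambda_j\ge0$. Then*

$$\exp\Big(\sum_{j=1}^Nt_j\,Tr[B(\lambda_jI+\Theta)^{-1}]\Big)(\det\Theta)^{-q}\in\mathcal L(\mathfrak V^+).$$

*Proof.* Let $\mathcal C$ be the cone. For $\lambda\ge0$, let $\mathcal E_\lambda$ be the set of finite functions on $\mathfrak V^+$ of the form

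$$F(\Theta)=\det(\lambda I+\Theta)^{-q}\sum_{k=1}^\infty p_k\big((\lambda I+\Theta)^{-1}\big),\qquad p_k\in\mathcal C. \tag{8}$$

By (b), the operator $\sum_m(q)_m\pi_m$ and its inverse both preserve $\mathcal C$. Hence, by (4), $\mathcal E_\lambda$ is also the set of finite functions of the form

$$F(\Theta)=\int e^{-Tr(\Theta Y)}e^{-\lambda Tr\,Y}\sum_{k=1}^\infty\tilde p_k(Y)\,R_q(dY),\qquad\tilde p_k\in\mathcal C. \tag{9}$$

All terms are nonnegative by (a), so sums and integrals may be rearranged freely. In particular $\mathcal E_\lambda\subset\mathcal L$.

If $\lambda'\ge\lambda$, write $e^{-\lambda Tr\,Y}=e^{-\lambda'Tr\,Y}e^{(\lambda'-\lambda)Tr\,Y}$ in (9) and expand the last factor. Property (c) gives $\mathcal E_\lambda\subset\mathcal E_{\lambda'}$. Similarly, (8) and (c) show that $\mathcal E_\lambda$ is closed under multiplication by $\exp(t\,Tr[B(\lambda I+\Theta)^{-1}])$ for $t\ge0$.

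Order the shifts so that $\lambda_1\le\dots\le\lambda_N$. Starting from $(\det\Theta)^{-q}\in\mathcal E_0$ and using these two properties alternately, we find that the given function belongs to $\mathcal E_{\lambda_N}$. □

The converse needs no convexity.

**Lemma 3.2.** *Let $h$ be continuous on $[0,\infty)$, smooth on $(0,\infty)$, and not a polynomial of degree at most two. Let $x\ne0$. If $F(\Theta)=\exp(x^*h(\Theta)x)(\det\Theta)^{-q}$ belongs to $\mathcal L(\mathfrak V^+)$, then $q\ge q_n$.*

*Proof.* As $\epsilon\downarrow0$, $\epsilon^{nq}F(\epsilon\Theta)$ tends to a positive multiple of $(\det\Theta)^{-q}$. Suppose that $q<q_n$. Then Lemma 2.1 and (3) give $q=ar/2$ with an integer $0\le r\le n-2$.

We may assume that $x$ is a multiple of $e_n$. Divide matrices into blocks of sizes $r$ and $n-r$, and put $D_\epsilon=\mathrm{diag}(\epsilon I_r,I_{n-r})$. Then

$$\lim_{\epsilon\downarrow0}\epsilon^{2rq}F(D_\epsilon\Theta D_\epsilon)=G(\Theta_{22})(\det\Theta)^{-q},\qquad G(\Theta_{22})=\exp(x^*h(\Theta_{22})x),$$

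where $x$ is regarded as a vector in the second block. This limit is the transform of a positive measure $M$.

We claim that $G\in\mathcal L$. This is immediate if $r=0$. If $r>0$, then $(\det\Theta)^{-q}$ is the transform of the image $M_0$ of a multiple of Lebesgue measure on $n\times r$ matrices under $W\mapsto WW^*$. Thus, $M_0$-almost everywhere,

$$Y_{22}=\sigma,\qquad\text{where }\ \sigma=Y_{12}^*Y_{11}^{-1}Y_{12}.$$

Fix $\Theta_{22}>0$. By uniqueness of the transform in $(\Theta_{11},\Theta_{12})$, the measures $e^{-Tr(\Theta_{22}Y_{22})}M$ and $G(\Theta_{22})e^{-Tr(\Theta_{22}\sigma)}M_0$ have the same image under $Y\mapsto(Y_{11},Y_{12})$. Let $U$ be the preimage of a closed ball in the region $Y_{11}>0$, so that $0<M_0(U)<\infty$. Integrating $e^{Tr(\Theta_{22}\sigma)}$ over $U$ gives

$$M_0(U)\,G(\Theta_{22})=\int_Ue^{-Tr[\Theta_{22}(Y_{22}-\sigma)]}M(dY).$$

This proves the claim.

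Since $n-r\ge2$, we can restrict $G$ to the matrices $\mathrm{diag}(I,A)$ with real $A=\begin{pmatrix}u&w\\ w&v\end{pmatrix}>0$. Hence $\exp(|x|^2h(A)_{22})$ is a Laplace transform in $(u,v,w)$. Its second derivative in $u$ vanishes at $w=0$. The coordinate dual to $u$ therefore vanishes almost everywhere, so $h(A)_{22}$ does not depend on $u$ for any $w$. For $u\ne v$, however,

$$h(A)_{22}=h(v)+w^2\,\frac{h(u)-h(v)-h'(v)(u-v)}{(u-v)^2}+O(w^4).$$

The quotient is thus independent of $u$. This makes $h$ a polynomial of degree at most two, a contradiction. □

We now reach the main theorem.

**Theorem 3.3.** *Let $h$ be operator convex on $(0,\infty)$, and put*

$$\Psi(\Theta)=Tr[Bh(\Theta)]-q\log\det\Theta .$$

*(i) If $B\ge0$ and $q\ge n-1$, then $\Psi$ is a cumulant function on $\mathfrak H_n^+$.*

*(ii) If $B=xx^T+bI$ with $x\in R^n$ and $b\ge0$, and if $q\ge(n-1)/2$, then $\Psi$ is a cumulant function on $\mathfrak S_n^+$.*

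*(iii) Suppose that $B\ge0$ has rank one, $h(0+)$ is finite and $h$ is not a polynomial of degree at most two. Then the conditions on $q$ in (i) and (ii) are also necessary.*

*Proof.* An operator convex function on $(0,\infty)$ has a representation

$$h(u)=a_0+a_1u+a_2u^2+\int_{[0,\infty)}\frac{(u-1)^2}{u+\lambda}\,\nu(d\lambda),$$

where $a_2\ge0$, $\nu\ge0$ and $\int(1+\lambda)^{-1}d\nu<\infty$ (see [6]). The integrand equals

$$u-\lambda-2+\frac{(1+\lambda)^2}{u+\lambda}.$$

Also, $Tr(B\Theta^2)$ is a nonnegative quadratic form, hence the cumulant function of a possibly degenerate Gaussian measure.

For finitely supported $\nu$ and $q>q_n$, assertions (i) and (ii) therefore follow from Lemmas 2.1, 2.3, 2.4 and 3.1. A general $h$ is a pointwise limit of such functions, and $q=q_n$ is a limit of larger exponents. Lemma 2.1 covers both limits. Assertion (iii) is Lemma 3.2. □

Taking $h(u)=u\log u$ and $B=tI$, we obtain a classical realization of the quantum relative entropy with a fixed correction.

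**Corollary 3.4.** *For every $t>0$, the divergence*

$$t\,Tr[\Theta_2(\log\Theta_2-\log\Theta_1)-\Theta_2+\Theta_1]+q_n\big[Tr(\Theta_1^{-1}\Theta_2)-\log\det(\Theta_1^{-1}\Theta_2)-n\big]$$

*on $\mathfrak V^+$ is the Kullback-Leibler information of an exponential family.*

**Remark 3.1.** Restricting (i) to real matrices shows that $q\ge n-1$ suffices for every real $B\ge0$. For $n\ge3$ we do not know whether $(n-1)/2$ suffices for all such $B$.

## §4. Exponential Families Associated with the (β, γ)-Divergence

We first allow an arbitrary function in the coupling of $\theta$ and $\Theta$. For $f:(0,\infty)\to(0,\infty)$ and real $q$, define on $R^n\times\mathfrak S_n^+$

$$\Psi^{f,q}(\theta,\Theta)=\frac14\theta^Tf(\Theta)^{-1}\theta-\frac12\log\det f(\Theta)-q\log\det\Theta+\frac n2\log\pi .$$

The choice $f(u)=u$, $q=0$ is the Gaussian potential.

**Lemma 4.1.** *The function $\Psi^{f,q}$ is a cumulant function if and only if*

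$$F_x(\Theta)=\exp(-x^Tf(\Theta)x)(\det\Theta)^{-q}$$

*belongs to $\mathcal L(\mathfrak S_n^+)$ for every $x\in R^n$.*

*Proof.* The Gaussian integral gives

$$\exp\Psi^{f,q}(\theta,\Theta)=\int_{R^n}e^{\theta^Tx}F_x(\Theta)\,dx. \tag{10}$$

Sufficiency follows from Lemma 2.1. Conversely, suppose that the left side equals $\int e^{\theta^Tx-Tr(\Theta Y)}M(dx,dY)$. Uniqueness of the transform in $\theta$ shows that, for every ball $U\subset R^n$,

$$\int_UF_x(\Theta)\,dx=\int_{U\times\mathfrak S_n}e^{-Tr(\Theta Y)}M(dx,dY).$$

Divide by the volume of $U$, shrink $U$ to a point, and apply Lemma 2.1. □

**Theorem 4.2.** *(i) Let $f>0$ be operator monotone and not affine. Then $\Psi^{f,q}$ is a cumulant function if and only if $q\ge(n-1)/2$.*

*(ii) Let $f>0$ be arbitrary. If for every $n$ there is a $q$ for which $\Psi^{f,q}$ is a cumulant function, then $f$ is operator monotone.*

*Proof.* A positive function on $(0,\infty)$ is operator monotone if and only if it is operator concave [3, Chapter V].

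(i) The function $h=-f$ is operator convex and $h(0+)$ is finite. It is not a polynomial of degree at most two, since a positive concave polynomial on $(0,\infty)$ is affine. Apply Lemma 4.1 and Theorem 3.3 with $B=xx^T$.

(ii) By Lemma 4.1, each $\log F_{tx}$ is convex. Dividing by $t^2$ and letting $t\to\infty$ shows that $x^Tf(\Theta)x$ is concave, for all $x$ and all $n$. Hermitian matrices embed in real symmetric matrices of twice the size, so $f$ is operator concave. □

**Theorem 4.3.** *Let $n\ge1$, $\gamma>0$ and $0\le\beta\le\gamma$. The divergence $Div_{\beta,\gamma}$ on the $n$-variate Gaussian distributions is the Kullback-Leibler information of an exponential family if and only if at least one of the following holds:*

*(i) $\beta+(n-1)\gamma\le1$;*

*(ii) $\beta\in\{0,\gamma\}$ and $1/\gamma$ is an integer.*

*Proof.* Up to an additive constant, (1) equals $\Psi^{f,q}$ with

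$$f(u)=2^{\beta-1}u^{\beta/\gamma},\qquad q=\frac{1-\beta}{2\gamma}.$$

By Proposition 2.2, we must decide when this is a cumulant function. The inequality $q\ge(n-1)/2$ is condition (i).

If $0<\beta<\gamma$, then $f$ is operator monotone and not affine, so Theorem 4.2 applies.

If $\beta\in\{0,\gamma\}$, then $x^Tf(\Theta)x$ is affine in $\Theta$. By Lemma 4.1 and (3), we need either $q\ge(n-1)/2$ or $2q\in\{0,1,2,\dots\}$. Since $2q$ equals $1/\gamma$ or $1/\gamma-1$, the second alternative is condition (ii). □

**Remark 4.1.** The family obtained in Theorem 4.3 is the law of a pair $(X,Y)$, consisting of a random vector and a random positive semidefinite matrix. By (10), at the point labelled $N(\mu,\Sigma)$ we have

$$X\sim N(\Sigma^{(\beta-1)/2}\mu,\ \Sigma^\beta).$$

The dual coordinates $(\eta_{\beta,\gamma},H_{\beta,\gamma})$, computed by a Dunford-Taylor integral in [18, Lemma 3.3], are the expectations of $(X,-Y)$. At $(1,1)$ one has $Y=XX^T$.

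## §5. Lieb's Function as a Cumulant Function

The potential (1) uses only a special case of Lieb's theorem. We now treat the full trace function, at the price of a larger exponent. Let $L$ be an affine map from $R^d$ to Hermitian matrices, with linear part $L_0$, and suppose that $\Omega=\{\theta:L(\theta)>0\}$ is nonempty.

**Definition 5.1** ([10]). A function $\Phi$ on $\Omega$ is *operator convex along lines* if $t\mapsto\Phi(\theta+t\xi)$ is operator convex on $(-1,1)$ whenever this segment lies in $\Omega$.

Let $\Phi$ be such a function of class $C^2$. For $\theta\in\Omega$ and $\xi\in R^d$, let $\kappa_j$ be the eigenvalues of $L(\theta)^{-1/2}L_0(\xi)L(\theta)^{-1/2}$, and put $N=(\sum\kappa_j^2)^{1/2}$. Then $\theta+t\xi\in\Omega$ for $|t|<1/N$. The integral representation of operator convex functions on an interval ([3, Chapter V], [10, Lemma 2.2]) gives, for these $t$,

$$\Phi(\theta+t\xi)=\Phi(\theta)+t\langle\nabla\Phi(\theta),\xi\rangle+\int_{[-N,N]}\frac{t^2}{1-st}\,\nu(ds). \tag{11}$$

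Here $\nu\ge0$ has mass $|\nu|=\frac12\Phi''(\theta)[\xi,\xi]$. For $N=0$ this follows by letting the interval exhaust $R$.

**Lemma 5.1.** *The right side of (11) at $t=i$ defines a holomorphic extension $\Phi(\theta+i\xi)$ of $\Phi$ to $\Omega+iR^d$.*

*Proof.* Denote the right side by $u(\theta,\xi,t)$. Locally in $(\theta,\xi)$, the mass $|\nu|$ is bounded and $N\le N_0$ for some $N_0>0$. The functions $u(\theta,\xi,\cdot)$ are then holomorphic and locally uniformly bounded on the connected set $C\setminus\{t\in R:|t|\ge1/N_0\}$. For small real $t$ they equal $\Phi(\theta+t\xi)$, so $u$ is jointly continuous by Vitali's theorem.

For small real $t$ we have $\partial_\xi u=t\,\partial_\theta u$. Paired with a test function in $(\theta,\xi)$, both sides are holomorphic in $t$. The identity therefore holds at $t=i$ in the sense of distributions. There it is the Cauchy-Riemann system, and Weyl's lemma gives the result. □

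The proof of the next theorem uses Fourier inversion through the saddle point, as in Daniels [4]. Formula (11) makes the estimates uniform in $\Phi$.

**Theorem 5.2.** *Let $\Phi\in C^2(\Omega)$ be operator convex along lines, and let $c\ge10(d+3)^2$. Then $\Psi=\Phi-c\log\det L$ is a cumulant function on $\Omega$.*

*Proof.* By Lemma 5.1, $\Psi$ extends holomorphically to $\Omega+iR^d$, and

$$\Psi(\theta+i\xi)=\Psi(\theta)+i\langle\nabla\Psi(\theta),\xi\rangle-A(\xi)+iP(\xi),$$

where

$$A=\int\frac{\nu(ds)}{1+s^2}+\frac c2\sum_j\log(1+\kappa_j^2),\qquad P=-\int\frac{s\,\nu(ds)}{1+s^2}+c\sum_j(\kappa_j-\arctan\kappa_j).$$

By Lemma 2.1 we may replace $\Phi$ by $\Phi+\epsilon|\theta|^2$ and let $\epsilon\downarrow0$ at the end. Then $\Psi''>0$ and $A\ge\epsilon|\xi|^2$. Moreover $\Psi$ grows superlinearly and tends to $+\infty$ at the boundary of $\Omega$, so $\nabla\Psi$ maps $\Omega$ onto $R^d$.

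By Cauchy's theorem,

$$p(y)=(2\pi)^{-d}\int_{R^d}\exp\big(\Psi(\theta+i\xi)-\langle\theta,y\rangle-i\langle\xi,y\rangle\big)\,d\xi$$

does not depend on $\theta$. It suffices to prove $p\ge0$, since Fourier inversion then gives $\int e^{\langle\theta,y\rangle}p(y)\,dy=e^{\Psi(\theta)}$. Given $y$, choose $\theta$ with $\nabla\Psi(\theta)=y$. As $A$ is even and $P$ is odd, $p(y)$ is a positive multiple of $\int e^{-A}\cos P\,d\xi$.

Choose linear coordinates for $\xi$ in which

$$r^2=\Psi''(\theta)[\xi,\xi]=2|\nu|+cN^2$$

is the squared Euclidean norm. Using $\log(1+z)\le z$, we get

$$\frac{r^2}2\ \ge\ A\ \ge\ \frac{|\nu|}{1+N^2}+\frac c2\log(1+N^2)\ \ge\ \frac c2\log\Big(1+\frac{r^2}c\Big). \tag{12}$$

Write $P=T+Q$, where

$$T=-\int s\,\nu(ds)+\frac c3\sum_j\kappa_j^3=-\frac16\Psi'''(\theta)[\xi,\xi,\xi]$$

is a cubic form. Since $N\le r/\sqrt c$,

$$|T|\le\frac{Nr^2}2\le\frac{r^3}{2\sqrt c},\qquad|Q|\le N^3|\nu|+\frac c5N^5\le\frac{r^5}{2c^{3/2}}.$$

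On each great circle of the unit sphere, $T$ is a trigonometric polynomial of degree at most three. By Bernstein's inequality its spherical gradient has length at most $3/(2\sqrt c)$. Since $T$ is odd, the Poincaré inequality bounds the spherical mean of $T^2$ by $9/(4c(d-1))$ for $d\ge2$. Thus this mean is at most $9/(2cd)$, a bound which also holds for $d=1$.

From (12) and $\cos P\ge1-T^2-Q^2$, we obtain

$$(2\pi)^{-d/2}\int e^{-A}\cos P\,d\xi\ \ge\ 1-\frac{9J_3}{2cd}-\frac{J_5}{4c^3}, \tag{13}$$

where, with $l=d/2+k$,

$$J_k=(2\pi)^{-d/2}\int r^{2k}\Big(1+\frac{r^2}c\Big)^{-c/2}d\xi=\frac{(c/2)^l\,\Gamma(c/2-l)}{\Gamma(c/2)}\prod_{j=0}^{k-1}(d+2j).$$

For $k=3,5$ we have $4l(l+1)\le(d+10)(d+12)\le c$. The inequality $\Gamma(z)/\Gamma(z-l)\ge(z-l-1)^l$ and Bernoulli's inequality bound the factor before the product by $(1-2l(l+1)/c)^{-1}\le2$. Hence the right side of (13) is at least

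$$1-\frac{9(d+3)^2}c-\frac{(d+4)^5}{2c^3}>0 .$$

This proves $p(y)>0$. □

**Corollary 5.3.** *Let $t\ge0$, and let $p_1,p_2\ge0$ with $p_1+p_2\le1$. Each of the following is a cumulant function when $c\ge10(d+3)^2$, where $d$ is the real dimension of its domain:*

*(i) $t\,Tr[X^{-p_1}Y^TX^{-p_2}Y]-c\log\det X$, for $X\in\mathfrak S_n^+$ and $Y$ a real $n\times n$ matrix;*

*(ii) $t\,Tr[X_1(\log X_1-\log X_2)]-c\log(\det X_1\det X_2)$, for $X_1,X_2\in\mathfrak H_n^+$.*

*Proof.* We check operator convexity along lines by the tensor argument of [10, Theorem 4.5]. For an affine matrix function $Z(s)=Z_0+sZ_1$ and a Hermitian matrix $S$ with spectrum in $(-1,1)$, put $Z[S]=Z_0\otimes I+Z_1\otimes S$.

Suppose that $A(s)$ and $B(s)$ are affine, positive definite and commute for each $|s|<1$. Diagonalizing $S$ shows that $A[S]$ and $B[S]$ are positive definite and commute. For $0\le\alpha\le1$, the product $A[S]^{1-\alpha}B[S]^\alpha$ is their weighted geometric mean. This mean is jointly operator concave [11], so the product is concave in $S$.

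(i) Along a segment, take $A=X\otimes I$, $B=I\otimes X$ and $y=\mathrm{vec}\,Y$. The matrix $G=A[S]^{p_1}B[S]^{p_2}$ is the $(p_1+p_2)$-th power of a weighted geometric mean, so it is concave in $S$. The restricted trace function, evaluated at $S$, is $y[S]^*G^{-1}y[S]$. It is convex in $S$, because $(y,G)\mapsto y^*G^{-1}y$ is jointly convex and decreasing in $G$.

(ii) Take $A=X_1\otimes I$, $B=I\otimes X_2^T$ and $\omega=\sum e_j\otimes e_j$. The trace function is

$$\lim_{\alpha\downarrow0}\alpha^{-1}\omega^*(A-A^{1-\alpha}B^\alpha)\omega,$$

and each function in this limit is operator convex along lines.

Now apply Theorem 5.2 with $L=X$ and with $L=\mathrm{diag}(X_1,X_2)$, respectively. □

**Remark 5.1.** The exponent $c$ does not depend on $t$. Dividing by $t$ and letting $t\to\infty$ shows that Corollary 5.3 contains the joint convexity of both trace functions. It strengthens these convexity theorems but does not give a new proof of them.

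**Remark 5.2.** The determinant term cannot be omitted. For $t>0$, $0<p_1<1$ and $p_2=0$, restrict (i) to matrices $Y$ with one nonzero row. Theorem 4.2 then shows that $c\ge(n-1+p_1)/2$ is necessary. We do not claim that the constant $10(d+3)^2$ is optimal.
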